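# LASSERRE'S HIERARCHY FOR UNBOUNDED POLYNOMIALS ON SOME UNBOUNDED CLOSED SEMI-ALGEBRAIC SETS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $K\subset\mathbb R^n$ be defined by inequalities $f_i\le r_i$, where $f_i(0)=0<r_i$ and the monomials of the $f_i$ are bounded on $K$. Du and Ho reduced the minimization of bounded polynomials to a compact problem on certain such sets, whose exponent cone $C$ is unimodular. We allow any cone, and objectives that grow on $K$ like a sum of squared monomials. The growth is encoded by a polyhedron $P$ with recession cone $C$. We consider Lasserre's hierarchy on $K$ itself, using either products of the constraints or one fixed redundant constraint. It converges for all objectives attached to the dilates of $P$ if and only if two conditions hold: the dimension of each face of $P$ exceeds that of its recession cone by at most one, and $K$ has dense image in a toric model. The rate is then polynomial. The second condition holds for regular $r$, and almost every $r$ is regular. For regular $r$, the hierarchy is exact at a finite order for almost every objective of each degree at least two if and only if $K$ contains no coordinate plane.

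*Key words and phrases.* Sum of squares, Positivstellensatz, Newton polyhedron, toric variety.

## 1. Introduction

On a compact semi-algebraic set, Lasserre's hierarchy [11] converges by the theorems of Schmüdgen [20] and Putinar [19]. Under the Archimedean condition, the rate is polynomial [1] and convergence is generically finite [16].

On a non-compact set, the usual remedy is to change the relaxation. One can add a constraint involving the objective [9], introduce denominators [13], homogenize [8], or add perturbations of growing degree [10]. Less is known about the original relaxation. Schweighofer [23] treats bounded objectives with finitely many asymptotic values. Powers [18] and Escorcielo and Perrucci [4, 5] treat cylinders with compact cross-section, under a condition on the leading terms of the objective. Marshall [14] treats all objectives on a planar strip. The fibre theorems of Schmüdgen [21] and Netzer [15] give membership in closures of the cone of certificates, which does not by itself imply convergence.

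Let $F=(f_1,\dots,f_m)\neq0$ be a family in $\mathbb R[X]=\mathbb R[X_1,\dots,X_n]$ with $f_i(0)=0$, let $r_1,\dots,r_m>0$, and put
$$K=[F\le r]=\{x\in\mathbb R^n\mid f_i(x)\le r_i,\ i=1,\dots,m\}.$$
Let $C$ be the convex cone generated by the exponents occurring in $F$. Our standing assumption is:

**(H)** *Every monomial occurring in $F$ is bounded on $K$.*

Du and Ho [3] assume that $F$ is $W$-asymptotic for a finite set $W$ generating $C$. This means that $c|x^\alpha|\le\max_i f_i(x)$ for some $c>0$, all $\alpha\in W$ and all large $\|x\|$, and it implies (H). They also assume that $C$ is unimodular and that a density condition holds. Their main theorem [3, Theorem 3.1] says that a monomial change of variables then turns the minimization of any polynomial *bounded* on $K$ into a compact problem. Lasserre's hierarchy therefore solves it.

We extend this theorem to arbitrary cones and to unbounded objectives, under conditions that are necessary as well as sufficient. Let $V\subset\mathbb N^n$ be finite with $0\in V$. We consider objectives that grow on $K$ like $\sum_{v\in V}X^{2v}$, so that $V=\{0\}$ gives the bounded ones. Call $V$ *thin* if the dimension of each face of $\operatorname{conv}V+C$ exceeds that of its recession cone by at most one. For the hierarchy specified in Section 3, we prove the following.

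- It converges for all objectives of growth $V,2V,3V,\dots$ if and only if $V$ is thin and $K$ has dense image in a toric model. The rate is then polynomial. Otherwise it already fails for an objective of growth $3V$ (Theorem 3.1).
- Under these two conditions, convergence is finite if all minimizing sequences tend to one point that has nonzero coordinates and satisfies a second-order condition (Theorem 3.2).
- Suppose that $r$ is regular and $K$ contains no coordinate plane. Then $f+\varepsilon(1+\sum_iX_i^{2d})$ has a denominator-free certificate for every $\varepsilon>0$ and every $f$ of degree at most $2d$ that is nonnegative on $K$. Moreover, convergence is generically finite. Both conclusions fail if $K$ contains a coordinate plane (Corollary 3.2).

Thus, on the sets in the last item, the denominator of [13] is unnecessary. These sets may have tentacles along all coordinate axes. The exponent in our rate depends on the problem and is not made explicit.

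The toric model maps to a compact base, and thinness means that the fibres have dimension at most one. Unlike the fibres of a cylinder, they may be reducible or non-reduced, and their dimension may jump. We handle this by combining the classical factorization of a positive univariate polynomial with a theorem of Lipman [12]. Toric completions were used to study bounded polynomials by Plaumann and Scheiderer [17]. The idea of gluing certificates from the fibres and absorbing the error comes from [14, 15, 18].

Section 2 describes growth, the toric model and thinness. Section 3 contains the convergence theorems and an example.

## 2. Polynomials of prescribed growth on a semi-algebraic set

For $\Gamma\subset\mathbb R^n_+$, let $\mathcal A(\Gamma)$ be the space of polynomials supported in $\Gamma$. Let $f^\Gamma$ be the sum of the terms of $f$ with exponent in $\Gamma$. We write $g_i=r_i-f_i$ and $t^\omega x=(t^{\omega_1}x_1,\dots,t^{\omega_n}x_n)$. The letters $c,\gamma$ denote positive constants that may change from line to line.

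Choose nonzero generators $\alpha^1,\dots,\alpha^N$, $N\ge2$, of the semigroup $C\cap\mathbb Z^n$, and put
$$\Phi=(X^{\alpha^1},\dots,X^{\alpha^N}),\qquad B=\mathcal A(C)=\mathbb R[\Phi].$$
From now on $V\subset\mathbb N^n$ is finite and contains $0$. Set
$$P=\operatorname{conv}V+C,\qquad \theta=\theta_V=\sum_{v\in V}X^{2v},\qquad jV=\{jv\mid v\in V\}.$$

**Definition 2.1.** A polynomial $f$ has *growth $V$* if $c^{-1}\theta-c\le f\le c\,\theta$ on $K$ for some $c>0$.

The next lemma uses the familiar test along monomial curves; compare [6, 17].

**Lemma 2.1.** *Let $j\ge1$ and $q\in\mathbb R[X]$.*

(i) *If $q\in\mathcal A(jP)$, then $|q|\le c\,\theta^{j/2}$ on $K$.*

(ii) *If $|q|\le c\,\theta^{j/2}$ on $[F\le r/2]$, then $q\in\mathcal A(jP)$.*

(iii) *If $\sum_l h_lq_l^2\in\mathcal A(2P)$, where each $h_l$ is a possibly empty product of the $g_i$, then every $q_l$ lies in $\mathcal A(P)$.*

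*Proof.* (i) Write $\alpha\in jP$ as $j\sum_v a_vv+\sum_\beta b_\beta\beta$, where $\beta$ runs over the exponents of $F$, all coefficients are nonnegative, and $\sum a_v=1$. By (H), $|x^\alpha|\le c\prod_v|x^v|^{ja_v}\le c\,\theta^{j/2}$ on $K$.

(ii) Suppose $q\notin\mathcal A(jP)$. Separation gives a linear form $\omega$ that is nonpositive on $C$ and satisfies $\max_{\operatorname{supp}q}\omega>j\max_V\omega$. Choose $x$ at which the $\omega$-leading part of $q$ is nonzero, and so small that the absolute values of the terms of each $f_i(x)$ sum to at most $r_i/2$. The curve $t^\omega x$, $t\ge1$, lies in $[F\le r/2]$. Along it $|q|/\theta^{j/2}\to\infty$, a contradiction.

(iii) On $[F\le r/2]$, each $h_l$ is bounded below by a positive constant. Hence $q_l^2\le c\,\theta$ there by (i), and (ii) applies. □

### 2.1. The toric model

The vertices of $P$ lie in $V$, and $0$ is one of them. Faces are taken to be nonempty, and $P$ itself is a face. For a face $G$, let $\tau(G)$ be its recession cone and put $\Lambda_G=\mathbb Z^n\cap\operatorname{span}(G-G)$. We say that $\omega$ *exposes* $G$ if it attains its maximum over $P$ exactly on $G$. In that case $\tau(G)=C\cap\omega^\perp$. Every face of $C$ arises in this way.

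Let $Y$ be the toric variety over $\mathbb R$ with charts $\operatorname{Spec}\mathbb R[\operatorname{cone}(P-v)\cap\mathbb Z^n]$, where $v$ runs over the vertices of $P$. Let $L$ be the line bundle generated by $X^v$ on the chart of $v$. We use the following standard facts [2, §§3.2, 4.3, 7.1, 7.2 and Theorem 9.2.3].

**(T1)** We have $H^0(Y,\mathcal O)=B$, $H^1(Y,\mathcal O)=0$, and $H^0(Y,L^j)=\mathcal A(jP)$ for $j\ge1$. Moreover, $Y=\operatorname{Proj}\bigoplus_{j\ge0}H^0(Y,L^j)$, and $\pi:Y\to\operatorname{Spec}B$ is projective. In particular, $\mathcal A(jP)$ is a finite $B$-module.

**(T2)** The variety $Y$ is the disjoint union of the tori $O_G=\operatorname{Spec}\mathbb R[\Lambda_G]$. Likewise, $\operatorname{Spec}B$ is the disjoint union of tori $O_\tau$ indexed by the faces of $C$. For $\tau=\tau(G)$, the restriction of $\pi$ to $O_G$ is a projection
$$O_G\cong O_\tau\times\mathbb G_m^{\dim G-\dim\tau}\longrightarrow O_\tau .$$
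This holds over $\mathbb R$ because $\Lambda_\tau$ is a direct summand of $\Lambda_G$.

**(T3)** The chart of the vertex $0$ gives a map $\iota:\mathbb R^n\to Y(\mathbb R)$ with $\pi\circ\iota=\Phi$. The inclusion $\Lambda_G\subset\mathbb Z^n$ gives a surjection $\iota_G:(\mathbb R^*)^n\to O_G(\mathbb R)$. If $\omega$ exposes $G$, then $\iota(t^\omega x)\to\iota_G(x)$ as $t\to+\infty$.

We regard the real points of $\operatorname{Spec}B$ as points of $\mathbb R^N$. Define
$$S=\{w\in(\operatorname{Spec}B)(\mathbb R)\mid g_i(w)\ge0\ \ \forall i\},\qquad \widetilde K=\{y\in Y(\mathbb R)\mid\pi(y)\in S\}.$$
Then $\iota(K)\subset\widetilde K$ and $\pi(\widetilde K)=S$. Replacing $V$ by $jV$ changes neither $Y$ nor $\widetilde K$. Closures and density refer to the Euclidean topology.

The section $\theta$ of $L^2$ has no real zero. So for $f\in\mathcal A(2P)$, the function $\widetilde f=f/\theta$ is continuous on $Y(\mathbb R)$. By (T3),
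$$g_i(\iota_G(x))=g_i^{\tau(G)}(x),\qquad \widetilde f(\iota_G(x))=f^{2G}(x)/\theta^{2G}(x).\tag{1}$$

**Definition 2.2.** The vector $r$ is *regular* if the following holds for every face $\tau$ of $C$ and every $x\in(\mathbb R^*)^n$ with $F^\tau(x)\le r$: the gradients $\nabla f_i^\tau(x)$ for which $f_i^\tau(x)=r_i$ are linearly independent.

Apply Sard's theorem to the finitely many maps $(f_i^\tau)_{i\in I}$. It shows that the non-regular vectors lie in a semi-algebraic set of dimension less than $m$.

**Proposition 2.1.**

(i) *The set $\overline{\iota(K)}$ is compact. If $\iota(K)$ is dense in $\widetilde K$, then $\widetilde K$ and $S$ are compact.*

(ii) *If $r$ is regular, then $\iota(K)$ is dense in $\widetilde K$ for every $V$.*

(iii) *Suppose that $\iota(K)$ is dense in $\widetilde K$. Then $f$ has growth $V$ if and only if $f\in\mathcal A(2P)$ and, for every face $G\not\ni0$,*
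$$f^{2G}>0\quad\text{on }[F^{\tau(G)}\le r]\cap(\mathbb R^*)^n.$$

*Proof.* (i) The set $\Phi(K)$ is bounded by (H), and $\pi$ is proper.

(ii) Let $\iota_G(x)\in\widetilde K$, let $\omega$ expose $G$, and put $\tau=\tau(G)$. Then $F^\tau(x)\le r$ by (1). By regularity, $x$ is a limit of points $x'\in(\mathbb R^*)^n$ with $f_i^\tau(x')<r_i$ for all $i$. For such $x'$ we have $t^\omega x'\in K$ for large $t$. Hence $\iota_G(x')$, and then $\iota_G(x)$, lies in $\overline{\iota(K)}$.

(iii) By Lemma 2.1 and density, $f$ has growth $V$ exactly when $f\in\mathcal A(2P)$ and $\widetilde f+c\widetilde 1\ge c^{-1}$ on $\widetilde K$ for large $c$. Since $\widetilde1\ge0$ and $\widetilde K$ is compact, the inequality is equivalent to positivity of $\widetilde f$ at the zeros of $\widetilde1$ in $\widetilde K$. By (1), $\widetilde1$ vanishes exactly on the orbits $O_G$ with $0\notin G$. □

### 2.2. Thin sets of exponents

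**Definition 2.3.** The set $V$ is *thin* if $\dim G\le\dim\tau(G)+1$ for every face $G$ of $P$.

By (T2), this says that all fibres of $\pi$ have dimension at most one. The set $V$ is thin if and only if $jV$ is thin.

**Remark 2.1.** Let $\tau=\tau(G)$. The image $\overline G$ of $G$ in $\mathbb R^n/\operatorname{span}\tau$ is a lattice polytope for $\mathbb Z^n/\Lambda_\tau$, of dimension $\dim G-\dim\tau$. Each lattice point of $\overline G$ lifts to $G\cap\mathbb Z^n$. Indeed, its fibre in $G$ contains a translate of $\tau$, and $\tau$ has nonempty interior in its span.

**Example 1.** (i) The set $\{0\}$ is thin for every $C$. If $n\le2$, every $V$ is thin, because $C\ne\{0\}$.

(ii) Suppose that $K$ contains no coordinate plane $\mathbb Re_i+\mathbb Re_j$, $i\ne j$. Then $V_d=\{0,de_1,\dots,de_n\}$ is thin for all $d\ge1$.

To see this, note that $F$ does not vanish identically on any coordinate plane. So for each pair $i\ne j$, it has a nonzero exponent $\beta_{ij}$ supported in $\{i,j\}$. Let $\omega$ expose $G$. Since $\langle\omega,\beta_{ij}\rangle\le0$, at most one coordinate of $\omega$ is positive. If $\omega_i>0$, then $G=de_i+\tau(G)$.

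Otherwise put $I=\{i\mid\omega_i=0\}$. Then $G\subset\mathbb R^I$ and $\tau(G)=C\cap\mathbb R^I$. If the orthogonal complement of $\tau(G)$ in $\mathbb R^I$ had dimension at least two, it would project onto $\mathbb R^{\{i,j\}}$ for some pair in $I$. This is impossible, as it is orthogonal to $\beta_{ij}$. Thus $\dim\tau(G)\ge|I|-1\geq\dim G-1$.

The following is a standard cohomological argument; compare [12, §7].

**Lemma 2.2.** *If $V$ is thin, then $\mathcal A((j+1)P)$ is spanned by products from $\mathcal A(P)$ and $\mathcal A(jP)$, for every $j\ge1$. Moreover, for distinct $y,y'\in Y(\mathbb R)$, some section in $\mathcal A(P)$ vanishes at $y$ and not at $y'$.*

*Proof.* Generators $p_1,\dots,p_s$ of the $B$-module $\mathcal A(P)$ give an exact sequence
$$0\to\mathcal K\to\mathcal O^s\to L\to0.$$
The last map is surjective on global sections, and $H^1(\mathcal O)=0$. Hence $H^1(\mathcal K)=0$.

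The base is affine and the fibres have dimension at most one, so $H^2$ vanishes for all coherent sheaves on $Y$ [7, Corollary III.11.2]. Since $L^j$ is globally generated, $\mathcal K\otimes L^j$ is a quotient of a finite sum of copies of $\mathcal K$. Therefore $H^1(\mathcal K\otimes L^j)=0$, which gives the first claim.

By (T1), $Y$ is then a closed subscheme of $\operatorname{Spec}B\times\mathbb P^{s-1}$. If $\pi(y)=\pi(y')$, a real linear combination of the $p_i$ is the required section. Otherwise take $bp_i$, where $b\in B$ vanishes at $\pi(y)$ but not at $\pi(y')$, and $p_i(y')\ne0$. □

## 3. Polynomial optimization

Let $\mathcal G$ be the set of all products of distinct $g_i$, including $1$. If one of the $f_i$ equals $\|\Phi\|^2$, we also allow the choice $\mathcal G=\{1,g_1,\dots,g_m\}$. **All results below hold for both choices.** The second can always be arranged by appending the constraint $\|\Phi\|^2\le r_0$ with $r_0>\sup_K\|\Phi\|^2$. This changes neither $K$ nor $C$.

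Let $Q_k$ be the set of sums $\sum_{h\in\mathcal G}h\sigma_h$, where each $\sigma_h$ is a sum of squares in $\mathbb R[X]$ and $\deg(h\sigma_h)\le2k$. Put $Q=\bigcup_kQ_k$. Lasserre's hierarchy computes the bounds
$$\lambda_k(f)=\sup\{\lambda\mid f-\lambda\in Q_k\}\ \le\ f^*:=\inf_Kf .$$

**Theorem 3.1.** *Let $K=[F\le r]$ satisfy* (H)*, and let $V\subset\mathbb N^n$ be finite with $0\in V$. The following are equivalent.*

(i) *$V$ is thin and $\iota(K)$ is dense in $\widetilde K$.*

(ii) *For every integer $j\ge1$ and every $f$ of growth $jV$, there is $\gamma>0$ such that $f^*-\lambda_k(f)=O(k^{-\gamma})$.*

(iii) *$\lambda_k(f)\to f^*$ for every $f$ of growth $3V$.*

*In this case $\widetilde K$ is compact, and $f^*=\max\{\lambda\mid\widetilde f-\lambda\widetilde1\ge0\text{ on }\widetilde K\}$ for every $f$ of growth $V$.*

The proof uses two published results.

**Lipman's theorem** [12, Theorem 12.1(i)]. *Let $Z$ be proper over a Noetherian local ring, with fibres of dimension at most one and $H^1(Z,\mathcal O_Z)=0$. A line bundle on $Z$ that has degree zero on every integral curve of the closed fibre is trivial.*

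**Effective Putinar theorem** [1, Theorem 1.7, after rescaling]. *Fix finitely many generators of an Archimedean quadratic module in $\mathbb R[U_1,\dots,U_N]$, $N\geq2$. Suppose they define a nonempty subset of the open ball $\|U\|<R_0$. There are $c,\gamma$ with the following property. If $\deg q\le d$ with $d\geq1$, $|q|\le M$ on $[-R_0,R_0]^N$, and $q\ge\delta>0$ on that subset, then $q$ has a representation in the module of degree at most $c(dM/\delta)^\gamma$.*

For $w\in S$, let $\mathfrak m_w\subset B$ be its maximal ideal, and let $R_w$ be the completion of $B$ at $\mathfrak m_w$. We call $f\in\mathcal A(2P)$ a *sum of squares at $w$* if, in $\mathcal A(2P)\otimes_BR_w$, it is a sum of squares of elements of $\mathcal A(P)\otimes_BR_w$. By truncation, $f$ is then congruent modulo $\mathfrak m_w^j\mathcal A(2P)$ to a sum of squares of elements of $\mathcal A(P)$, for every $j$.

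**Lemma 3.1.** *Let $V$ be thin, $w\in S$ and $f\in\mathcal A(2P)$. If $\widetilde f>0$ at all real points of $\pi^{-1}(w)$, then $f$ is a sum of squares at $w$.*

*Proof.* Put $R=R_w$, $R'=R\otimes_{\mathbb R}\mathbb C$ and $Y'=Y\times_B\operatorname{Spec}R'$. The ring $R'$ is complete and local, and complex conjugation acts on $Y'$. By (T1) and flat base change,
$$H^0(Y',\mathcal O)=R',\qquad H^1(Y',\mathcal O)=0,\qquad H^0(Y',L^j)=\mathcal A(jP)\otimes_BR'.$$

By (T2), the fibre over $w$ is, as a set, a nonempty finite union of real points and of split tori $\mathbb G_m$ over $\mathbb R$. Hence each irreducible component of the closed fibre of $Y'$ is stable under conjugation and contains a real point. The section $f$ of $L^2$ vanishes at no real point of this fibre. Its zeros there therefore form finitely many pairs of distinct conjugate points.

Since $Y$ is integral and $Y'\to Y$ is flat, the zero scheme of $f$ on $Y'$ is an effective Cartier divisor. It is proper over $R'$ with finite closed fibre, hence finite over $R'$. As $R'$ is complete, it is a disjoint union of local schemes, one for each zero in the closed fibre. Choosing one from each conjugate pair gives
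$$\operatorname{div}f=D+\overline D,$$
where $D$ is an effective Cartier divisor, possibly zero.

Let $E$ be an integral curve in the closed fibre. Since $E$ is stable under conjugation, $\mathcal O(D)$ and $\mathcal O(\overline D)$ have the same degree on $E$. These degrees add up to $2\deg L|_E$. Lipman's theorem now gives $\mathcal O(D)\cong L$.

Thus $D=\operatorname{div}(a+ib)$ for some $a,b\in\mathcal A(P)\otimes_BR$. It follows that $f=u(a^2+b^2)$ for a unit $u\in R'$. This unit is fixed by conjugation, so it lies in $R$. Evaluation at a real point of the fibre gives $u(w)>0$. By Hensel's lemma, $u$ is a square in $R$. □

**Lemma 3.2.** *Suppose that $S$ is compact. Fix a column $p=(p_1,\dots,p_s)^T$ of polynomials and an integer $d$. There are $c,\gamma$ with the following property. Let $f\in\mathbb R[X]$ and $0<\varepsilon\le1\le\rho$. Suppose that for every $w\in S$,*
$$f=\sigma_w+p^TE_w(\Phi)\,p,$$
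*where*

- *$\sigma_w$ is a sum of squares of degree at most $d$;*
- *$E_w$ is a symmetric matrix over $\mathbb R[U]$ of degree at most $d$, with coefficients at most $\rho$ in absolute value;*
- *the entries of $E_w(w)$ are at most $\varepsilon$ in absolute value.*

*Then $f+3s\varepsilon\,p^Tp\in Q_k$ for all $k\ge c(\rho/\varepsilon)^\gamma$.*

*Proof.* Let $\mathcal M\subset\mathbb R[U]$ be the quadratic module generated by lifts of the elements of $\mathcal G$, together with generators of $\ker(\mathbb R[U]\to B)$ and their negatives. It defines $S$. It is Archimedean, by Schmüdgen's theorem for the first choice of $\mathcal G$ and by the ball constraint for the second. The substitution $U=\Phi$ maps $\mathcal M$ into $Q$ and multiplies degrees by at most a constant.

Choose $R_0$ with $S\subset\{\|U\|<R_0\}$. Let $b_\beta$ be the tensor Bernstein polynomials of degree $\nu$ in each variable on $[-R_0,R_0]^N$, with nodes $z_\beta$. On this cube,
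$$b_\beta\ge0,\qquad\sum_\beta b_\beta=1,\qquad\sum_\beta b_\beta(u)\|u-z_\beta\|\le R_0\sqrt{N/\nu}.$$
Let $w_\beta\in S$ be a nearest point to $z_\beta$, and put $E=\sum_\beta b_\beta E_{w_\beta}$. Then
$$f=\sum_\beta b_\beta(\Phi)\,\sigma_{w_\beta}+p^TE(\Phi)\,p.\tag{2}$$

Each $b_\beta$ is a square times a product of distinct factors $R_0\pm U_i$. These finitely many products are positive on $S$, so they lie in $\mathcal M$. Hence the first sum in (2) has a representation in $Q$ of degree $O(\nu)$.

For $u\in S$ we have $\|u-w_\beta\|\le2\|u-z_\beta\|$. Therefore $|E_{ij}|\le\varepsilon+c\rho/\sqrt\nu$ on $S$, while $|E_{ij}|\le c\rho$ on the cube. Take $\nu=\lceil(c\rho/\varepsilon)^2\rceil$. Then $3\varepsilon\pm E_{ij}\ge\varepsilon$ on $S$. By the effective Putinar theorem, these polynomials have representations in $\mathcal M$ of degree at most $c(\rho/\varepsilon)^\gamma$. The proof is completed by the identity
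$$3s\varepsilon\,p^Tp+p^TEp=\frac14\sum_{i,j}\Big[(3\varepsilon+E_{ij})(p_i+p_j)^2+(3\varepsilon-E_{ij})(p_i-p_j)^2\Big].\qquad\square$$

**Proposition 3.1.** *Assume condition* (i) *of Theorem 3.1. If $f\in\mathcal A(2P)$ is nonnegative on $K$, there are $c,\gamma$ such that $f+\varepsilon\theta\in Q_k$ whenever $0<\varepsilon\le1$ and $k\ge c\,\varepsilon^{-\gamma}$.*

*Proof.* By density, $\widetilde f\ge0$ on $\widetilde K$, and $S$ is compact. Let the column $p$ generate the $B$-module $\mathcal A(P)$. By Lemma 2.2, $f=p^TH_0\,p$ for a symmetric matrix $H_0$ over $B$. Let $H_1,\dots,H_l$ generate the $B$-module of symmetric matrices $H$ with $p^THp=0$. Fix symmetric lifts of all these matrices to $\mathbb R[U]$. For $z\in\mathbb R^l$, put $H^z=H_0+\sum z_iH_i$.

Let $w\in S$ and $\varepsilon>0$. By Lemma 3.1, $f+\frac\varepsilon2p^Tp$ is congruent modulo $\mathfrak m_w\mathcal A(2P)$ to a sum of squares of elements of $\mathcal A(P)$. By Lemma 2.2, it therefore equals $p^THp$ for a symmetric matrix $H$ over $B$ with $H(w)\succeq0$. Write $H-H_0-\frac\varepsilon2I=\sum b_iH_i$ with $b_i\in B$, and set $z_i=b_i(w)$. Then
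$$H^z(w)+\varepsilon I\succ0.\tag{3}$$

Condition (3) is open in $w$. So for fixed $\varepsilon$, finitely many vectors $z$ suffice for all of $S$. Consequently
$$\rho(\varepsilon)=\inf\{\rho\ge1\mid\text{for each }w\in S,\ (3)\text{ holds for some }z\text{ with }\|z\|\le\rho\}$$
is finite. This function is non-increasing and semi-algebraic, so $\rho(\varepsilon)\le c\,\varepsilon^{-\gamma}$ on $(0,1]$.

For each $w$, choose $z$ satisfying (3) with $\|z\|\le2\rho(\varepsilon)$. Apply Lemma 3.2 with
$$\sigma_w=p^T(H^z(w)+\varepsilon I)p,\qquad E_w=H^z-H^z(w)-\varepsilon I.$$
After rescaling $\varepsilon$, we obtain $f+\varepsilon p^Tp\in Q_k$ for $k\ge c\,\varepsilon^{-\gamma}$.

Finally, by Lemma 2.1 there is $0<\kappa\le1$ with $\theta-2\kappa p^Tp\ge0$ on $K$. What we have just proved gives $\theta-\kappa p^Tp\in Q$. Add $\varepsilon$ times this polynomial to $f+\varepsilon\kappa p^Tp$. □

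*Proof of Theorem 3.1.* The final assertion follows from density and Proposition 2.1. Clearly (ii) implies (iii).

*(i) implies (ii).* Condition (i) is unchanged by dilation, so we may take $j=1$. Put $f_0=f-f^*$, which lies in $\mathcal A(2P)$ by Lemma 2.1. The growth condition gives $a>0$ with
$$a(f_0+1)\ge2\theta\quad\text{on }K.\tag{4}$$
By Proposition 3.1, $a(f_0+1)-\theta\in Q$, and $f_0+\varepsilon\theta\in Q_k$ for $k\ge c\,\varepsilon^{-\gamma}$. Adding $\varepsilon$ times the first polynomial to the second, and enlarging $c$, we get $(1+a\varepsilon)f_0+a\varepsilon\in Q_k$. Hence $f^*-\lambda_k(f)\le a\varepsilon$ for $k\ge c\,\varepsilon^{-\gamma}$.

For the converse, note that $f\notin Q$ implies $\lambda_k(f)\le0$ for all $k$. So (iii) implies that every $f$ of growth $3V$ with $f^*>0$ lies in $Q$.

*(iii) implies thinness.* Suppose that $\dim G\ge\dim\tau+2$, where $\tau=\tau(G)$. The polytope $\overline G$ of Remark 2.1 contains a lattice triangle whose only lattice points are its vertices. Two edge vectors of this triangle form a basis of the lattice in their span, so they extend to a basis of $\mathbb Z^n/\Lambda_\tau$. Lift the vertices to $v_0,v_1,v_2\in G\cap\mathbb Z^n$. There are then $\eta_1,\eta_2\in\mathbb Z^n\cap\tau^\perp$ with $\langle\eta_i,v_j-v_0\rangle=\delta_{ij}$ for $i,j=1,2$.

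Let $M=z_0^6+z_1^4z_2^2+z_1^2z_2^4-3z_0^2z_1^2z_2^2$ be the Motzkin form. For $\delta>0$ put
$$\varphi_\delta=M(X^{v_0},X^{v_1},X^{v_2})+\delta\,\theta_{3V}.\tag{5}$$
This polynomial lies in $\mathcal A(6P)$, has growth $3V$, and is at least $\delta$ everywhere. Hence $\varphi_\delta=\sum h_lq_l^2$ with $h_l\in\mathcal G$. By Lemma 2.1, $q_l\in\mathcal A(3P)$. Taking the terms of highest weight for a form exposing $G$ gives
$$M(X^{v_0},X^{v_1},X^{v_2})+\delta\,\theta_{3V}^{6G}=\sum_lh_l^\tau\,(q_l^{3G})^2.$$

Fix $\xi\in(\mathbb R^*)^n$ so small that all $g_i^\tau(\xi)>0$, and substitute $X=t_1^{\eta_1}t_2^{\eta_2}\xi$. Each $h_l^\tau$ becomes a positive constant. The $q_l^{3G}$ become Laurent polynomials in $t_1,t_2$, supported in a finite set independent of $\delta$. Sums of squares of such Laurent polynomials form a closed cone.

Let $\delta\to0$, divide by the square of a monomial, and rescale $t_1,t_2$. We find that $M(1,t_1,t_2)$ is a sum of squares of Laurent polynomials. Comparison of Newton polygons shows that these are ordinary polynomials. This contradicts the fact that the Motzkin polynomial is not a sum of squares.

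*(iii) implies density.* We now know that $3V$ is thin. Suppose that $y\in\widetilde K\setminus\overline{\iota(K)}$. By Lemma 2.2 and compactness, there are finitely many sections $q_l\in\mathcal A(3P)$ that vanish at $y$ and have no common zero on $\overline{\iota(K)}$. Choose $\delta>0$ with $\sum q_l^2\ge2\delta\theta_{3V}$ on $K$.

Then $f=\sum q_l^2-\delta\theta_{3V}$ has growth $3V$ and $f^*\ge\delta$, so $f\in Q$. Lemma 2.1(iii), applied to $3V$, shows that $f/\theta_{3V}\ge0$ on $\widetilde K$. But its value at $y$ is $-\delta$, a contradiction. □

Taking $V=\{0\}$ gives the following.

**Corollary 3.1.** *Assume* (H)*. Then $\lambda_k(f)\to f^*$ for all $f$ bounded on $K$ if and only if $\Phi(K)$ is dense in $S$. In that case $S$ is compact and $f^*=\min_S\widetilde f$.*

For unimodular $C$, the set $S$ is identified with the set $\widetilde K$ of [3], and the density hypothesis of [3] implies ours. So this case contains [3, Theorem 3.1]. For a cylinder with compact cross-section and $V=\{0,de_n\}$, we have $Y=\mathbb A^{n-1}\times\mathbb P^1$, and condition (i) is automatic. This is the situation studied in [4, 18].

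The next result is a non-compact counterpart of Nie's theorem [16].

**Theorem 3.2.** *Assume* (H) *and condition* (i) *of Theorem 3.1. Let $f$ have growth $V$, and suppose that every minimizing sequence in $K$ converges to the same point $x^*\in(\mathbb R^*)^n$. Suppose there are $\mu_i\ge0$ with $\mu_ig_i(x^*)=0$ such that $x^*$ is a critical point of $f-\sum\mu_ig_i$. Suppose finally that the Hessian of this function at $x^*$ is positive definite on*
$$\{z\mid\langle\nabla g_i(x^*),z\rangle=0\text{ whenever }\mu_i>0\}.$$
*Then $f-f^*\in Q$.*

*Proof.* Put $f_0=f-f^*$, $y^*=\iota(x^*)$, $w^*=\Phi(x^*)$ and $\mathfrak m=\mathfrak m_{w^*}$. By (4), a sequence in $K$ along which $f_0/\theta\to0$ is minimizing. By density, $y^*$ is therefore the only zero of $\widetilde f_0$ on $\widetilde K$.

We have $\dim P=n$, since a nonzero $\eta\perp P$ would give a curve $t^\eta x^*$ of minimizers. Thus $\iota$ is an open embedding near $x^*$. Thinness gives $\dim C\ge n-1$.

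*Removing the multipliers.* We use penalty terms of the kind used in [22]. Choose $\kappa>0$ with $\kappa g_i\le1$ on $S$ for all $i$, and put
$$\ell_\nu=f_0-\sum_i\mu_ig_i(1-\kappa g_i)^{2\nu}.$$
At $x^*$, this polynomial and its gradient vanish. Its Hessian there is that of $f-\sum\mu_ig_i$ plus $4\nu\kappa\sum\mu_i\nabla g_i\nabla g_i^T$, which is positive definite for large $\nu$.

On $\widetilde K$, the functions $\widetilde\ell_\nu$ increase with $\nu$ and converge uniformly to $\widetilde f_0$. Monotonicity makes them positive on a fixed punctured neighbourhood of $y^*$ for large $\nu$. Uniform convergence makes them positive outside that neighbourhood. Fix such a $\nu$.

Let the column $q=(q_1,\dots,q_s)^T$ generate the $B$-module $\mathfrak m^2\mathcal A(P)$. Then $q^Tq$ vanishes to order at least four at $x^*$. After scaling $q$, the polynomial $\ell=\ell_\nu-q^Tq$ satisfies $\widetilde\ell>0$ on $\widetilde K\setminus\{y^*\}$. Its Taylor series at $x^*$ begins with a positive definite quadratic form.

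*Local representations.* We claim that $\ell$ is a sum of squares at every $w\in S$. For $w\ne w^*$, this is Lemma 3.1. The point $w^*$ lies in the open torus of $\operatorname{Spec}B$, so $R=R_{w^*}$ is a power series ring.

If $\dim C=n$, then $\mathcal A(jP)\otimes_BR=\mathbb R[[X-x^*]]$ for $j=1,2$. The formal Morse lemma proves the claim.

If $\dim C=n-1$, let $t$ be a Laurent monomial whose exponent generates $\mathbb Z^n/\Lambda_C$. The polyhedron $P$ projects onto an integer interval $[d_0,d_1]$. By Remark 2.1,
$$\mathcal A(jP)\otimes_BR=\bigoplus_{jd_0\le e\le jd_1}R\,t^e .$$
Consider $t^{-2d_0}\ell\in R[t]$ modulo $\mathfrak m$. By (1), it has degree $2(d_1-d_0)$ and positive leading and constant coefficients. Its only real root is $t(x^*)$, and this root is double. Hensel's lemma gives
$$t^{-2d_0}\ell=\big((t-a)^2+b\big)\,\psi\overline\psi,$$
with $a,b\in R$ and $\psi\in(R\otimes\mathbb C)[t]$ of degree $d_1-d_0-1$. The factor $\psi\overline\psi$ is positive at $x^*$. Taking $t-a$ as a local coordinate, we see that $b$ begins with a positive definite quadratic form. So $b$ is a sum of squares in $R$, again by the Morse lemma. This proves the claim.

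*Gluing.* We show that for each $w\in S$, the polynomial $\ell$ is congruent to a sum of squares modulo $\mathfrak m_w\mathfrak m^4\mathcal A(2P)$. For $w=w^*$, this follows by truncation. For $w\ne w^*$, take sums of squares $\sigma^*,\sigma$ of elements of $\mathcal A(P)$ that are congruent to $\ell$ modulo $\mathfrak m^4\mathcal A(2P)$ and $\mathfrak m_w\mathcal A(2P)$, respectively. Choose $e\in\mathfrak m^4$ with $e(w)=1$. Since the two ideals are comaximal, $(1-e)^2\sigma^*+e^2\sigma$ has the required property.

By Lemma 2.2, the products $q_iq_j$ generate $\mathfrak m^4\mathcal A(2P)$. Thus $\ell=\sigma_w+q^TE_w(\Phi)q$, where $\sigma_w$ is a sum of squares and $E_w(w)=0$. Near $w$, the entries of $E_w$ are at most $1/(3s)$ in absolute value. By compactness, finitely many of these identities supply the hypothesis of Lemma 3.2 with $\varepsilon=1/(3s)$. Hence $\ell_\nu=\ell+q^Tq\in Q$, and so $f_0\in Q$. □

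**Corollary 3.2.** *Assume* (H) *and let $r$ be regular. The following are equivalent, where $f^*=-\infty$ is allowed in* (c) *and* (d).

(a) *$K$ contains no coordinate plane.*

(b) *If $d\ge1$, $\deg f\le2d$ and $f\ge0$ on $K$, then $f+\varepsilon(1+\sum_iX_i^{2d})\in Q$ for all $\varepsilon>0$.*

(c) *$\lambda_k(f)\to f^*$ for every $f$ of degree $D\ge2$ in which all of $X_1^D,\dots,X_n^D$ occur.*

(d) *For each $D\ge2$ and almost every $f$ of degree at most $D$, we have $\lambda_k(f)=f^*$ for large $k$.*

*Proof.* Suppose that $K$ contains the $(X_1,X_2)$-plane. By (H), $F$ vanishes on it, so elements of $Q$ restrict to sums of squares there. For small $\varepsilon>0$, the restriction of $M(1,X_1,X_2)+\varepsilon(1+\sum X_i^6)$ is not a sum of squares. The same holds for all sufficiently close sextics, and these are at least $\varepsilon/2$ on $\mathbb R^n$. So (b), (c) and (d) all fail.

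Now assume (a). By Example 1 and Proposition 2.1, every $V_d$ satisfies condition (i) of Theorem 3.1. Proposition 3.1 gives (b).

Let $f$ be as in (c). If $K$ is compact, then $f$ has growth $V_d$ for every $d$. Otherwise, boundedness of the monomials $X^{\beta_{ij}}$ of Example 1 shows that each limit direction of $K$ at infinity is some $\pm e_i$. For such $i$ we have $e_i\notin C$ by (H), so the $i$-th axis lies in $K$. There are two cases.

- If $f$ is unbounded below on one of these axes, then $\lambda_k(f)=f^*=-\infty$.
- Otherwise $D=2d$ and the leading form of $f$ is positive at all limit directions. Then $f$ has growth $V_d$.

Theorem 3.1 now gives (c).

For (d), we adapt the genericity argument of Spingarn and Rockafellar [24]. Adding a linear form does not change the case to which $f$ belongs. For each $k$, the condition $\lambda_k(f)=f^*$ is semi-algebraic in $f$. By Fubini's theorem, it thus suffices to fix $f$ of growth $V_d$ and check the hypotheses of Theorem 3.2 for $f+\langle a,X\rangle$, for almost all $a\in\mathbb R^n$.

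The optimal value is a finite concave function of $a$, and each minimizer is a supergradient. So the minimizer $x^*$ is unique for almost all $a$. By coercivity on $K$, all minimizing sequences then converge to it.

For $J\subset\{1,\dots,n\}$, the restriction of $F$ to $\mathbb R^J$ is $F^\tau$ with $\tau=C\cap\mathbb R^J$. By regularity, at any point of $K$ with support $J$, the active constraints have independent gradients, even after restriction to $\mathbb R^J$. Hence the set $K_I$ of points with active set $I$ is empty or a manifold of dimension $n-|I|$. Its points with a zero coordinate form a subset of smaller dimension.

The Karush–Kuhn–Tucker conditions at $x^*\in K_I$ read $a=\Psi_I(x^*,\mu)$ with $\mu\ge0$, where
$$\Psi_I:K_I\times\mathbb R^I\to\mathbb R^n,\qquad\Psi_I(x,\mu)=\sum_{i\in I}\mu_i\nabla g_i(x)-\nabla f(x).$$
The set where some $x_j$ or some $\mu_i$ vanishes has dimension less than $n$, so almost all $a$ avoid its image. By Sard's theorem, almost all $a$ are also regular values of every $\Psi_I$. For such $a$, the Hessian of the Lagrangian is nondegenerate on $T_{x^*}K_I$. It is positive semidefinite there by minimality, hence positive definite. Theorem 3.2 applies. □

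### 3.1. Checking the hypotheses and finding the infimum

Assume (H), let $r$ be regular, and let $f$ be given.

**Step 1.** Compute $P=\frac12\operatorname{conv}(\{0\}\cup\operatorname{supp}f)+C$. By Proposition 2.1(iii), applied to the vertices, this is the only possible growth polyhedron for $f$. Check that its vertex set $V$ is integral and thin. This is a finite polyhedral computation.

**Step 2.** Check the inequalities of Proposition 2.1(iii). In the setting of Corollary 3.2(c), it is enough to inspect $D$ and the coefficients of the $X_i^D$.

**Step 3.** If both checks succeed, compute $\lambda_k(f)$ by semidefinite programming in the original variables. These bounds converge to $f^*$. The variety $Y$ is needed only in the proof.

**Example 2.** Let
$$F=x^2y^2+y^2z^2+z^2x^2,\qquad K=[F\le3]\subset\mathbb R^3.$$
Condition (H) holds. The set $K$ contains the three coordinate axes and no coordinate plane. The primitive generators $(1,1,0)$, $(0,1,1)$, $(1,0,1)$ of $C$ have determinant $2$, so $C$ is not unimodular. Each $F^\tau$ is homogeneous, so $r=3$ is regular by Euler's identity. Thus all the statements of Corollary 3.2 hold for the quadratic module generated by $3-F$.

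For instance, $f=x^2+y^2+z^2-4(xy+yz+zx)$ is unbounded above on $K$ and unbounded below on $\mathbb R^3$. It has growth $V_1$. With sums taken cyclically,
$$f+9=\tfrac12\sum(x-y)^2+\tfrac32\sum(xy-1)^2+\tfrac32(3-F).$$
Hence $\lambda_2(f)=f^*=f(1,1,1)=-9$.

On the same set, $V=\{0,(1,0,0),(3,1,0),(3,0,1)\}$ is not thin, since $\omega=(1,-2,-2)$ exposes a bounded triangle. Formula (5) gives
$$\varphi_\delta=x^6M(1,x^2y,x^2z)+\delta\,(1+x^6+x^{18}y^6+x^{18}z^6).$$
For all sufficiently small $\delta>0$, we have $\varphi_\delta^*=\delta$, while $\lambda_k(\varphi_\delta)\le0$ for every $k$.
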